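# The Phantom Edge: Coherence Times, Ridge Envelopes, and the Strategy Classes a Backtest Can Validate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard correction for dependent data divides the sample size by an autocorrelation time and then reasons as if the data were independent. Li's axioms for systematic trading supply exactly this much information about the latent state: a coherence time $\ell$, with no Markov property and no mixing rate. We determine what that information is worth, for every class of long–short rules.

First, with $n$ periods, signal ceiling $\rho$ and VC dimension $d$, the minimax error of choosing a rule and reporting its edge is $\min\{\rho,\sqrt{d/n}\}+\rho\,\Gamma_{n/\ell}$, up to absolute constants. The new quantity $\Gamma_B$, the *phantom edge* of the class, equals the cost of the cheapest ridge model lying above the class.

Second, every class is of one of three kinds. The phantom edge is of order $B^{-1/2}$ if and only if the class lies in a ball of a bounded kernel. Otherwise it either decays polynomially or equals one, the whole signal ceiling, at every sample size. It decays if and only if the rules can be read off a random finite coarsening of the features.

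Third, we find the exact rates for finite lists, threshold rules and signs of linear forecasts. These rates persist when the state has the two-period laws of a Markov chain, and even when the data are pairwise independent.

## 1 Introduction

### 1.1 The question

A researcher holds twenty years of data and believes that regimes last a quarter. She concludes that she has seen about eighty regimes, and treats them from then on as eighty independent draws. For one average fixed in advance, this is what an autocorrelation time means. But she will report the best of many averages.

> *Which families of strategies can be searched and validated when an autocorrelation time is all that is known about the dependence, and at what price?*

The question is central to the axiom system of Li [1]. Its persistence axiom, A4, bounds the integrated autocorrelation time of every function of a state coordinate and deliberately asserts nothing more. Its search budget allows $N$ candidates when $\log N\lesssim\rho^2n_{\rm eff}/2$.

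That budget is proved for Gaussian or sub-Gaussian ranking statistics and for one Markov chain [1, Thms. 7.4, 7.5]. The open problems in [1, §13] ask for a concentration inequality whose constant is a coherence time, for a converse to the canonical form, and for a principled choice of representation. All three depend on what A4 implies by itself.

### 1.2 Why a variance is not enough

Take Li's calibration $n=5000$, $\ell=60$, $\rho=0.1$, at which the budget allows about $e^{11}$ candidates. Let the feature $X_t$ consist of 85 independent fair signs, and consider the 170 rules $\pm x_j$.

At each date one rule is in favour. The sign $S_t$ equals its position, and the return has mean $\rho S_t$. In each period, with probability $1/n$, the favoured rule is redrawn uniformly. The state is $Z_t=(X_t,S_t)$.

By Bessel's inequality, the identity of the favoured rule explains at most $1/85$ of the variance of any function of $Z_t$. Every integrated autocorrelation time is therefore at most $1+2\cdot4999/85<2\ell-1$, so A4 holds. Every rule has long-run edge zero. Yet with probability above $1/e$, the entire history is a sample from a market in which one rule earns $\rho$ for ever.

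A coherence time controls each direction of fluctuation separately, and a search adds the directions up. We compute that sum for an arbitrary class.

### 1.3 The price of a search

Write $B=n/\ell$. The table gives the order of the spurious edge that regimes can create, in units of $\rho$, for fixed dimension $p$.

| Class | Independent regimes | Coherence time only | Source |
|---|---|---|---|
| Worst list of $N\le B$ rules | $\sqrt{\log N/B}$ | $\sqrt{N/B}$ | Thm. 7.1 (i) |
| Ball of a bounded kernel | $B^{-1/2}$ | $B^{-1/2}$ | Thm. 5.3 |
| Conjunctions of $p$ thresholds | $B^{-1/2}$ | $(\log B)^pB^{-1/2}$ | Thm. 7.1 (ii) |
| Signs of affine forecasts, $p\ge2$ | $B^{-1/2}$ | $B^{-1/(p+1)}$ | Thm. 7.1 (iii) |
| Lines in finite planes | $B^{-1/2}$ | $1$ | Thm. 7.1 (iv) |

### 1.4 Contributions

1. **The minimax budget of every long–short class** (Thm. 4.1). The lower bound covers all procedures, whatever their blocking, tail criterion or deflation.
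2. **A factorisation theorem** (Thms. 5.2, 5.3). The regime term is exactly the value of a ridge problem. The root-$n$ rate holds precisely for classes that factor through a Hilbert space.
3. **A zero–one law** (Thm. 6.2, Cor. 6.3). Any non-trivial guarantee at one sample size implies a polynomial rate, together with a finite representation built from the feature law alone.
4. **Exact rates** (Thm. 7.1), which survive much stronger assumptions on the two-period laws (Thm. 8.1).

### 1.5 The order of the argument

Section 2 reviews earlier work and §3 fixes the objects. Section 4 reduces the statistical problem to the phantom edge, §5 identifies it, and §6 classifies its behaviour. Sections 7 and 8 compute it and test its robustness, and §9 lists what remains open. All proofs are in Appendix A.

## 2 Related work

**Backtest overfitting.** The reality check [2], the deflated Sharpe ratio [3] and the information-usage bound [4] rest on Gaussian limits or sub-Gaussian statistics. It is folklore that variances alone give only $\sqrt N$ for a maximum of $N$ terms. Our subject is what replaces that bound for a structured class, and whether any procedure avoids it.

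**Uniform laws under dependence.** Under $\beta$-mixing, blocking preserves the VC theory [5]. Recent bounds for empirical CVaR under dependence also assume mixing [6, 7]. Under ergodicity alone, VC classes converge uniformly, with no rate [8]. Van Handel [9] characterises that property by bracketing. He uses the finite planes of [10] to show that brackets cannot be bounded uniformly, and our example (iv) uses the same geometry.

For arbitrary processes and conditional risks, learnability becomes online learnability [11]. Pairwise independence preserves the strong law [12] but not Khintchine's inequality [13]. We know of no earlier class-by-class characterisation under a second-order assumption.

**Factorisation and sandwiching.** The closest result in form is due to Edmonds, Nikolov and Ullman [14]. They characterise non-interactive locally private learning, up to logarithms, by an approximate factorisation norm. There the data are independent and the algorithm is restricted. Here the algorithm is unrestricted, and the approximation is one-sided and depends on the feature law. Thresholds on the line separate the two theories: their approximate factorisation norm is infinite, yet their rate here is nearly root-$n$.

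The variance condition in Definition 3.3 is of the kind used in statistical-query lower bounds [15]. Duality between moment constraints and sandwiching functions appears in [16, 17], and Theorem 5.2 uses the usual Lagrangian method for moment problems. Theorem 5.3 is a statistical counterpart of the factorisation theorems of Pietsch and Kwapień; see [18].

**Borrowed tools.** The zero–one law combines random-hyperplane rounding [19] with an iteration in the style of martingale boosting [20]. Theorem 8.1 uses Krivine's sine transform [21]. The dyadic bound in Theorem 7.1 (ii) is the Rademacher–Menshov argument, and its power of the logarithm matches the factorisation norm of boxes found in [22].

## 3 The objects

A *rule* is a measurable map $h:\mathcal X\to[-1,1]$ on a standard Borel feature space. A class $\mathcal H$ is a countable set of rules; geometric classes are taken with rational parameters. It is *long–short* if it has at least two members and all take values in $\{\pm1\}$. We then write $d\in[1,\infty]$ for its VC dimension. The letters $c,C$ denote positive constants, absolute unless stated otherwise.

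**Definition 3.1 (Coherent markets).** Let $\ell\ge1$ and $0<\rho\le1/2$. A market belongs to $\mathcal M(\ell,\rho)$ if it has a stationary latent state $(Z_t)$ on a standard Borel space with the following properties.

- Given the path, the pairs $(X_t,Y_t)$ are independent, with law $Q(\cdot\mid Z_t)$ for a fixed kernel $Q$, and $|Y_t|\le1$.
- The conditional mean $m_z(x)=\mathbb E[Y\mid X=x,Z=z]$ satisfies $\mathbb E[m_z(X)^2\mid Z=z]\le\rho^2$ for every $z$.
- For every bounded $f$ and every $k\ge1$,
$$\operatorname{Var}\Big(\sum_{t\le k}f(Z_t)\Big)\le(2\ell-1)\,k\operatorname{Var}f(Z_0).\tag{3.1}$$

These are Li's A2 at defect zero with independent noise, A5, and A4 for the whole state. Condition (3.1) is the finite-window form of A4. The two agree when autocorrelations are non-negative, as they are in every market we construct. Our constructions also have $Y=\pm1$, so normalising A5 by the conditional variance, as Li does, changes $\rho$ by a factor of at most $2/\sqrt3$.

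The *edge* of a rule is $\mu(h)=\mathbb E[h(X_0)Y_0]$, the stationary target of [1, Thm. 7.5] written as a reward. Put $\mu^\star=\sup_{h\in\mathcal H}\mu(h)$.

**Definition 3.2 (Procedures).** A procedure maps $(X_t,Y_t)_{t\le n}$ and independent randomness to a rule $\hat h$, not necessarily in $\mathcal H$, and a claimed edge $\hat c$. It is charged for claiming more than it delivers and for claiming less than the class offers:
$$\mathcal R_n=\inf_{(\hat h,\hat c)}\ \sup_{\mathcal M(\ell,\rho)}\mathbb E\big[(\hat c-\mu(\hat h))^++(\mu^\star-\hat c)^+\big].$$
For selection alone, $\mathcal S_n$ is the minimax value of $\mathbb E[\mu^\star-\mu(\hat h)]$ over procedures with $\hat h\in\mathcal H$.

Now attach a sign to the feature. Let $\Omega=\mathcal X\times\{\pm1\}$ and $\tilde h(x,s)=s\,h(x)$. For a measure $P$ on $\Omega$, write $Pf=\int f\,dP$ and $\Phi(P)=\sup_{h\in\mathcal H}P\tilde h$. For a feature law $\lambda$, put $\nu=\lambda\otimes\mathrm{unif}\{\pm1\}$, so that $\nu\tilde h=0$ for every rule.

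**Definition 3.3 (Phantom edge).** A random probability measure $\Pi$ on $\Omega$ is *$B$-coherent* if $\operatorname{Var}(\Pi f)\le\mathbb E\,\Pi(f^2)/B$ for all bounded $f$. Define
$$\Gamma_B(\mathcal H,\lambda)=\sup\{\mathbb E\,\Phi(\Pi):\ \Pi\text{ is }B\text{-coherent},\ \mathbb E\Pi=\nu\},\qquad\Gamma_B=\sup_\lambda\Gamma_B(\mathcal H,\lambda).$$

The empirical measure of $B$ independent draws from $\nu$ is $B$-coherent, and for it $\mathbb E\Phi(\Pi)$ is the Rademacher complexity. The phantom edge is the worst case over all random measures with no larger variances.

**Lemma 3.4 (Elementary properties).**

(i) Finitely supported $\lambda$ suffice in the definition of $\Gamma_B$.

(ii) $\Gamma_B\in[0,1]$ is non-increasing in $B$, and $\sqrt B\,\Gamma_B$ is non-decreasing. For a long–short class, $\Gamma_B\ge\min\{1,\sqrt{d/B}\}$.

(iii) If $\Pi$ is $B$-coherent with any mean $\nu'$, then $\mathbb E\sup_h|(\Pi-\nu')\tilde h|\le4\Gamma_{2B}+B^{-1/2}$.

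## 4 The budget has two terms

**Theorem 4.1 (The minimax budget).** Let $\mathcal H$ be long–short, $2\le\ell\le n$ and $B=n/\ell$. Then
$$\boxed{\ \mathcal R_n\asymp\min\{\rho,\sqrt{d/n}\}+\rho\,\Gamma_B\ }\tag{4.1}$$
with absolute constants. When $\sqrt{d/n}\le\rho$, the rate is attained by deploying the rule with the best backtest and claiming its backtest mean. The upper bound holds for all $\ell\ge1$.

The first term prices the noise. It is the familiar entropy budget, and $\ell$ does not enter it. The second term prices the regimes. To resolve a small fraction of the ceiling, a researcher needs both $d\ll\rho^2n$ and $\Gamma_{n/\ell}\ll1$. The second condition does not involve $\rho$, so a stronger signal does not relax it.

The lower bound is not an artefact of having to report a number.

**Proposition 4.2 (Selection alone).** In the same setting, $c\min\{\rho,\sqrt{d/n}\}\le\mathcal S_n\le C\mathcal R_n$. Moreover, for every integer $J\ge1$,
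$$\mathcal S_n\ge\frac{\rho}{2eJ}\Big(\Gamma_B-\min\big\{\Gamma_{2^JB},\ C\sqrt{d/2^J}\big\}\Big).$$

In particular, $\mathcal S_n$ has the order (4.1) whenever a fixed multiple of the sample halves $\Gamma$. This is so for the threshold and affine classes of §7.

**Remark 4.3 (Which features pay).** Suppose the law of $X$ does not depend on the state. By Cauchy–Schwarz, the regime error of every rule is then at most the $L^2$ norm of $n^{-1}\sum_tm_{Z_t}-\mathbb Em_{Z_0}$. By (3.1), applied in an orthonormal basis, this has mean at most $\rho\sqrt{2/B}$. A large regime term therefore requires features whose law moves with the regime.

## 5 The regime term is a ridge problem

Fix a finitely supported $\lambda$.

**Definition 5.1 (Ridge envelope).** A ridge envelope of $\mathcal H$ consists of a Euclidean feature map $\phi$ and a real function $b$ on $\operatorname{supp}\nu$, with $\nu\phi=0$ and $\nu b=0$, together with coefficients $(a_h,w_h)$ such that
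$$\tilde h\le a_h+b+\langle w_h,\phi\rangle\quad\text{on }\operatorname{supp}\nu,\text{ for every }h\in\mathcal H.$$

Integrating shows that $a_h\ge0$ is the average gap between the envelope and the rule.

**Theorem 5.2 (The factorisation identity).** For every class and every $B>0$,
$$\boxed{\ \Gamma_B(\mathcal H,\lambda)=\inf_{\text{envelopes}}\Big\{\sup_h\Big(a_h+\tfrac14|w_h|^2\Big)+\frac{\nu|\phi|^2}{B}\Big\}\ }\tag{5.1}$$

The three costs are an approximation gap, a ridge penalty and the trace of the feature covariance. By Theorem 4.1, if any procedure has a small loss on a class, then the class has a cheap envelope under every feature law.

At the root-$B$ rate the gap must vanish. Define the centred factorisation norm
$$\gamma(\mathcal H)=\inf\Big\{\sup_h|w_h|\,\sup_x|\phi(x)|:\ h=h_0+\langle w_h,\phi\rangle\text{ for all }h\in\mathcal H\Big\},$$
where $h_0$ is any function and $\phi$ maps $\mathcal X$ into a Hilbert space. It is finite exactly when $\mathcal H$ lies in a ball of a reproducing kernel Hilbert space with bounded kernel.

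**Theorem 5.3 (The root-$B$ rate forces a kernel).** For every class,
$$\lim_{B\to\infty}\sqrt B\,\Gamma_B=\gamma(\mathcal H)\in[0,\infty].$$
Hence, for a long–short class and fixed $\ell\ge2$ and $\rho$, we have $\mathcal R_n=O(n^{-1/2})$ if and only if $\gamma(\mathcal H)<\infty$.

In [1, §10] the axioms leave open the choice between ridge and other classes of the same capacity. Theorem 5.3 gives a converse at the level of classes: a class that attains the root-$n$ rate under A4 is a norm-bounded linear class in some bounded feature map.

## 6 There are three kinds of class

**Definition 6.1 (Random coarsening).** A long–short class has *$(M,\varepsilon)$-coarsenings* if the following holds for every finitely supported $\lambda$. There is a random partition of $\operatorname{supp}\lambda$ into at most $M$ cells. For each $h$ there is a random function $\bar h$, constant on cells and with values in $\{-1,0,1\}$, such that
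$$\mathbb P\big(\bar h(x)=-h(x)\big)\le\varepsilon\ \text{ for every }x\in\operatorname{supp}\lambda,\qquad\mathbb E\,\lambda(\bar h=0)\le\varepsilon.$$

One partition serves all the rules. The table $\bar h$ may abstain on a small set, but it must rarely be wrong at any point, however little mass that point has.

**Theorem 6.2 (Zero–one law).** Let $\mathcal H$ be long–short.

(i) If $\mathcal H$ has $(M,\varepsilon)$-coarsenings, then $\Gamma_B\le3\varepsilon+\sqrt{2M/B}$.

(ii) Suppose $\Gamma_{B_0}<1-3\theta$ for some $B_0\ge1$ and $\theta>0$. There is $M_0$, with $\log M_0\le CB_0\theta^{-3}\log(4/\theta)$, such that $\mathcal H$ has $(M_0^k,\,2e^{-\theta^2k/8})$-coarsenings for every $k$. Consequently
$$\Gamma_B\le8B^{-\alpha}\quad\text{for all }B\ge1,\qquad\alpha=\frac{\theta^2}{16\log M_0}.$$

With Theorem 5.3, this puts every long–short class in exactly one of three kinds:

1. **Hilbertian:** $\Gamma_B\sim\gamma(\mathcal H)B^{-1/2}$ with $\gamma(\mathcal H)<\infty$.
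2. **Polynomial:** $\sqrt B\,\Gamma_B\to\infty$, but $\Gamma_B=O(B^{-\alpha})$ for some $\alpha>0$.
3. **Unvalidatable:** $\Gamma_B=1$ for every $B$.

No class has a logarithmic rate, and none has a limit strictly between zero and one.

**Corollary 6.3 (The classes a backtest can validate).** Fix $\ell\ge2$ and $\rho$. For a long–short class the following are equivalent.

(a) $\mathcal R_n\to0$.

(b) $\mathcal S_n\to0$.

(c) $\Gamma_B<1$ for some $B$.

(d) $\mathcal R_n=O(n^{-\alpha})$ for some $\alpha>0$.

(e) For every $\varepsilon>0$, the class has $(M,\varepsilon)$-coarsenings for some finite $M$.

In that case $M$ can be taken polynomial in $1/\varepsilon$.

Stage S1 of [1] asks the researcher to declare a finite representation, and forbids choosing it for the verdict it gives. Corollary 6.3 shows that a randomised representation of this sort exists for every class that can be validated at all. It is built from the class and the feature law, without reference to returns.

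## 7 Computing the phantom edge

**Theorem 7.1 (Exact rates).** Let $B\ge2$. In (ii) and (iii) the constants depend only on $p$.

(i) Any $N$ rules have $\Gamma_B\le\min\{1,\sqrt{N/B}\}$. At least half of this is attained by any $N\ge2$ long–short rules that are orthogonal under some $\lambda$.

(ii) The rules $2\cdot\mathbf 1\{x_1\le y_1,\dots,x_p\le y_p\}-1$ on $\mathbb R^p$ have $\Gamma_B\asymp(\log B)^pB^{-1/2}$.

(iii) For $p\ge2$, the rules $\operatorname{sign}(\langle v,x\rangle-t)$ on $\mathbb R^p$ have $\Gamma_B\asymp B^{-1/(p+1)}$.

(iv) On the disjoint union of the planes $\mathbb F_q^2$, $q$ prime, take the rules that are long on one line and short elsewhere. They have $d=2$ and $\Gamma_B=1$.

Positions that are affine in $p$ features and bounded by one have $\Gamma_B\le\sqrt{(p+1)/B}$, as expansion in an orthonormal basis of $L^2(\lambda)$ shows. Trading only the sign of such a forecast raises the number of regimes needed for accuracy $\varepsilon\rho$ from order $\varepsilon^{-2}$ to order $\varepsilon^{-(p+1)}$. Under independence the two orders coincide.

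**Remark 7.2 (Recurrence does not exclude the phenomenon).** Li's recurrence axiom A3 is used neither here nor in [1, Thms. 7.4, 7.5], and it is compatible with (i). Take the rows of an $N\times N$ Hadamard matrix and halve the tilt in the proof. In every period, each of the $2N$ states then has at least half its stationary probability. Once $n\ge CN\log N$, Chernoff's bound shows that with high probability the long-run occupation is at most four times the historical one. This is A3 with $\Lambda=4$ at scale one.

## 8 Two-period laws do not restore the budget

One might try to strengthen A4 by prescribing more of the second-order structure. Let $\mathcal M_2(\ell,\rho)\subset\mathcal M(\ell,\rho)$ consist of the markets whose two-period state laws are exactly those of Li's redraw chain. That is, $Z_t$ is a copy of $Z_0$ with probability $(1-1/\ell)^t$, and an independent draw otherwise. At $\ell=1$ the data are pairwise independent. Write $\mathcal R^{(2)}_n$ for the minimax loss over this smaller family.

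**Theorem 8.1 (The rates survive).** Let $\ell\ge1$ and $B=n/\ell\ge2$.

(i) For every long–short class, $\liminf_{n\to\infty}\sqrt B\,\mathcal R_n^{(2)}\ge c\rho\,\gamma(\mathcal H)$. Hence $\mathcal R_n^{(2)}=O(n^{-1/2})$ if and only if $\gamma(\mathcal H)<\infty$.

(ii) $\mathcal R^{(2)}_n$ has the order (4.1) for the $N\ge2$ coordinate rules on $\{\pm1\}^N$. The same holds, with constants depending on $p$, for classes (ii) and (iii) of Theorem 7.1.

In these markets every autocovariance of every rule's block scores is that of the redraw chain. A sub-Gaussian inequality with a coherence time as its constant would give, by a union bound, a loss of order $\sqrt{\log N/B}$ for lists. At $N=\lceil B\rceil$ the loss is at least $c\rho$. So an inequality of the kind sought in [1, §13, item 7] fails already for the mean, the case $\Lambda=1$. The logarithmic budget of the redraw chain depends on its joint laws at three or more dates.

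## 9 Limitations and open problems

1. **The target is the long-run edge.** The phantom edges we construct last for a time of order $n$. A trader who refits often and predicts only a short window faces a different problem.
2. **The noise is bounded and conditionally independent.** This strengthens the lower bounds and restricts the upper bound on the noise term.
3. **One kind of procedure is not covered.** Theorem 4.1 allows any deployed rule but requires a claimed edge. Proposition 4.2 requires no claim but keeps the rule in the class. We do not treat procedures free of both requirements, nor prove the five-stage decomposition of procedures asked for in [1].
4. **The smaller family is not classified.** Theorem 8.1 does not identify all classes with $\mathcal R_n^{(2)}\to0$.

## 10 Conclusion

A coherence time determines the price of searching any long–short class, and that price is the value of a ridge problem. Replacing $n$ by an effective sample size preserves the root-$n$ rate exactly for subsets of kernel balls. Every other class either pays a slower polynomial rate or cannot be validated from any amount of history. A budget logarithmic in the number of candidates requires a further assumption about the market.

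## Appendix A. Proofs

We use three standard facts throughout.

- **(F1)** If $L(u,v)$ is affine and continuous in each argument, $u$ ranges over a compact convex set and $v$ over a convex set, then $\sup_u\inf_vL=\inf_v\sup_uL$ [23].
- **(F2)** For a long–short class, any points $x_1,\dots,x_k$ and independent fair signs $\epsilon_i$, we have $\mathbb E\sup_h|k^{-1}\sum_i\epsilon_ih(x_i)|\le C\sqrt{d/k}$ [24, §8.3].
- **(F3)** The signs of two jointly Gaussian standard variables with correlation $r$ have correlation $\frac2\pi\arcsin r$.

**Tilts.** Inner products of functions on $\mathcal X$ are taken in $L^2(\lambda)$. A random function $\psi:\mathcal X\to[-1,1]$ is a *$B$-tilt* if $\mathbb E\psi(x)=0$ for all $x$ and $\mathbb E\langle\psi,f\rangle^2\le\langle f,f\rangle/B$ for all $f$. Put
$$\Pi_\psi(dx,s)=\tfrac12(1+s\psi(x))\,\lambda(dx).$$
Then $(\Pi_\psi-\nu)f=\langle\psi,\frac12(f(\cdot,1)-f(\cdot,-1))\rangle$, so $\Pi_\psi$ is $B$-coherent with mean $\nu$. Hence
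$$\Gamma_B\ge V(\psi):=\mathbb E\sup_h\langle\psi,h\rangle\ge0.$$
If $\psi$ carries an independent fair sign, written $\pm$, then $V(\psi)=\frac12\mathbb E\sup_{h,h'}\langle\psi,h-h'\rangle$.

### Proof of Lemma 3.4

(i) By monotone convergence it suffices to treat a finite subclass. Partition $\mathcal X$ into finitely many cells on which each of its rules varies by at most $\eta$, and map each cell to one of its points. The image of a $B$-coherent measure is $B$-coherent, and $\Phi$ changes by at most $\eta$.

(ii) The range and the first monotonicity are immediate. If $\Pi$ is $B$-coherent with mean $\nu$ and $B'\ge B$, then $\nu+\sqrt{B/B'}\,(\Pi-\nu)$ is $B'$-coherent, and its value of $\Phi$ is $\sqrt{B/B'}\,\Phi(\Pi)$.

For the last claim, let $\lambda$ be uniform on $k\le d$ shattered points. Independent fair signs at these points, multiplied by $\eta=\min\{1,\sqrt{k/B}\}$, form a $B$-tilt of value $\eta$.

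(iii) Let a check denote the image under $s\mapsto-s$, and put $D_h=(\Pi-\nu')\tilde h$. The measures $\Pi^+=\frac12(\Pi+\check\nu')$ and $\Pi^-=\frac12(\check\Pi+\nu')$ have the sign-symmetric mean $\frac12(\nu'+\check\nu')$. Both are $2B$-coherent, and $\Pi^\pm\tilde h=\pm D_h/2$. So $\mathbb E\sup_h(\pm D_h)\le2\Gamma_{2B}$.

For a fixed $h_1\in\mathcal H$,
$$\sup_h|D_h|\le\sup_hD_h+\sup_h(-D_h)+|D_{h_1}|,$$
and $\mathbb E|D_{h_1}|\le B^{-1/2}$. ∎

### Proof of Theorem 4.1

*Upper bound.* Let $\hat\mu(h)$ be the backtest mean and $r_h(z)=\mathbb E[h(X)Y\mid Z=z]$. Condition on the path. Symmetrisation, contraction by $|Y_t|\le1$ and (F2) give
$$\mathbb E\sup_h\Big|\hat\mu(h)-\frac1n\sum_tr_h(Z_t)\Big|\le C\sqrt{d/n}.$$

Let $Q_z$ be the law of $X$ in state $z$. Since $Q_z|m_z|\le\rho$, the formula
$$\kappa_z(dx,s)=\Big[\frac{(s\,m_z(x))^+}{\rho}+\frac12\Big(1-\frac{Q_z|m_z|}{\rho}\Big)\Big]Q_z(dx)$$
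defines a probability measure on $\Omega$, and $r_h(z)=\rho\,\kappa_z\tilde h$. By (3.1) and Jensen's inequality, $n^{-1}\sum_t\kappa_{Z_t}$ is $(B/2)$-coherent. Lemma 3.4 now gives
$$\mathbb E\sup_h\Big|\frac1n\sum_tr_h(Z_t)-\mu(h)\Big|\le\rho\big(4\Gamma_B+\sqrt{2/B}\big)\le6\rho\,\Gamma_B.$$

The best backtest, with $\hat c=\hat\mu(\hat h)$, has loss at most $2\sup_h|\hat\mu(h)-\mu(h)|$. If $\sqrt{d/n}>\rho$, use $(\hat h,\hat c)=(0,0)$ instead, whose loss is at most $\rho$.

*Lower bound, noise term.* This is Assouad's argument. Take a single state. Let $X$ be uniform on $k\le d$ shattered points, and let $Y=\pm1$ have mean $\eta\sigma_x$. Here the $\sigma_x$ are fair signs and $\eta=\min\{\rho,\sqrt{k/(6n)}\}$. The loss is at least
$$\mu^\star-\mu(\hat h)=\frac\eta k\sum_x\big(1-\sigma_x\hat h(x)\big).$$
Flipping one $\sigma_x$ changes the law of the sample by at most $3n\eta^2/k\le1/2$ in relative entropy, hence by at most $1/2$ in total variation. So $\mathbb E[\sigma_x\hat h(x)]\le1/2$, and the average loss is at least $\eta/2$.

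*Realising a coherent measure.* Let $\Pi$ be $2B$-coherent, with finitely supported mean $\nu'$. Let $(\Pi_t)$ be the stationary process that is redrawn from the law of $\Pi$ with probability $1/n$ in each period. Given this process, draw $Z_t=(X_t,S_t)\sim\Pi_t$ independently. Given $Z$, let $Y_t=\pm1$ be independent with mean $\rho S_t$.

For $j\ge1$, coherence applied to $f-\nu'f$ gives
$$0\le\operatorname{Cov}(f(Z_0),f(Z_j))=(1-1/n)^j\operatorname{Var}(\Pi f)\le(1-1/n)^j\,\frac{\operatorname{Var}_{\nu'}f}{2B}.$$
The integrated autocorrelation time is thus at most $1+n/B=1+\ell\le2\ell-1$.

This market lies in $\mathcal M(\ell,\rho)$, and $\mu(h)=\rho\,\nu'\tilde h$ for every rule. With probability $(1-1/n)^{n-1}\ge1/e$ there is no redraw within the history. On that event the states are an independent sample from one draw of $\Pi$.

*Lower bound, regime term.* Let a procedure have worst-case loss $r$, and realise a $2B$-coherent $\Pi$ with mean $\nu$. In that market every rule has edge zero, so $\mathbb E\hat c^+\le r$.

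For fixed $P$, write $\mathbb E_P$ for the market with independent states of law $P$ and the same kernel. It also lies in $\mathcal M(\ell,\rho)$, and has $\mu^\star=\rho\Phi(P)$. Therefore
$$\rho\Phi(P)\le r+\mathbb E_P\hat c^+.$$
Average over $P=\Pi$. By the no-redraw event, the average of the last term is at most $er$. Taking suprema gives $\rho\,\Gamma_{2B}\le(1+e)r$, and $\Gamma_{2B}\ge\Gamma_B/\sqrt2$. ∎

### Proof of Proposition 4.2

The noise lower bound above already concerns $\mu^\star-\mu(\hat h)$. The best backtest has regret at most $\min\{2\rho,\,2\sup_h|\hat\mu(h)-\mu(h)|\}$, which gives the upper bound.

Fix a $B$-coherent $\Pi$ with finitely supported mean $\nu$. Let $A_j$ be the average of $2^j$ independent copies of $\Pi$, and put $F_j=\mathbb E\Phi(A_j)$. Let $A,A'$ be independent copies of $A_j$.

Given $A=P$, the measure $\frac12(P+A')$ is $2B$-coherent with mean $\frac12(P+\nu)$. Realise it as above, obtaining a market with $\mu(h)=\frac\rho2P\tilde h$. Regret is non-negative, so we may restrict to the no-redraw event. After averaging over $A$, a selector with worst-case regret $r$ satisfies
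$$r\ge\frac{\rho}{2e}\,\mathbb E\big[\Phi(A)-A\tilde g\big],$$
where $g\in\mathcal H$ is its output when the states are drawn independently from $\frac12(A+A')$.

By symmetry in $A$ and $A'$, we have $\mathbb E\,A\tilde g=\mathbb E\,\frac12(A+A')\tilde g\le F_{j+1}$. Hence $r\ge\frac\rho{2e}(F_j-F_{j+1})$. Summing over $j<J$ gives $r\ge\frac{\rho}{2eJ}(F_0-F_J)$.

Since $A_J$ is $2^JB$-coherent, $F_J\le\Gamma_{2^JB}$. Also, one point drawn from each of the $2^J$ copies gives an independent sample from $\nu$. Jensen's inequality and (F2) then give $F_J\le C\sqrt{d/2^J}$. Finally let $F_0$ approach $\Gamma_B$. ∎

### Proof of Theorem 5.2

For any envelope and any $B$-coherent $\Pi$ with mean $\nu$,
$$\Pi\tilde h\le a_h+\Pi b+\tfrac14|w_h|^2+|\Pi\phi|^2.$$
Here $\mathbb E\Pi b=0$ and $\mathbb E|\Pi\phi|^2\le\nu|\phi|^2/B$. This proves "$\le$".

For the converse, let $\Delta$ be the simplex on $\operatorname{supp}\nu$. For a law $\mathbf m$ on $\Delta$, a vector $b$ and a matrix $K\succeq0$, put
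$$L(\mathbf m;b,K)=\int\big[\Phi(P)-(P-\nu)b-(P-\nu)^\top K(P-\nu)\big]\,\mathbf m(dP)+\frac1B\sum_\omega\nu(\omega)K(\omega,\omega).$$
The law $\mathbf m$ is admissible in Definition 3.3 exactly when it has mean $\nu$ and covariance at most $\operatorname{diag}(\nu)/B$. So $\inf_{b,K}L$ equals $\int\Phi\,d\mathbf m$ for admissible $\mathbf m$, and $-\infty$ otherwise.

The laws on $\Delta$ form a weakly compact set, and $\Phi$ is continuous. By (F1), for every $\eta>0$ there are $b$ and $K$ with $\sup_{\mathbf m}L\le\Gamma_B(\mathcal H,\lambda)+\eta$.

Centre $b$. Write $K$ as the Gram matrix of a map $\phi_0$, and put $\phi=\phi_0-\nu\phi_0$. With $a=\max_P[\Phi(P)-Pb-|P\phi|^2]$, we obtain
$$a+\nu|\phi|^2/B\le\Gamma_B(\mathcal H,\lambda)+\eta.$$

For each $h$, let $P_h$ maximise $P\tilde h-Pb-|P\phi|^2$ over $\Delta$. Set
$$w_h=2P_h\phi,\qquad a_h=P_h\tilde h-P_hb-2|P_h\phi|^2.$$
The derivative at $P_h$ towards any vertex $\delta_\omega$ is non-positive. This says that $\tilde h(\omega)\le a_h+b(\omega)+\langle w_h,\phi(\omega)\rangle$, so we have an envelope. Finally,
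$$a_h+\tfrac14|w_h|^2=P_h\tilde h-P_hb-|P_h\phi|^2\le a.\qquad∎$$

### Proof of Theorem 5.3

If $h=h_0+\langle w_h,\phi\rangle$, then $\Pi\tilde h=\Pi(sh_0)+\langle w_h,\Pi(s\phi)\rangle$. The first term has mean zero, and $\mathbb E|\Pi(s\phi)|^2\le\sup_x|\phi(x)|^2/B$. Hence $\sqrt B\,\Gamma_B\le\gamma(\mathcal H)$.

Conversely, let $G>\sup_B\sqrt B\,\Gamma_B$. For finite $F\subset\mathcal X$, let $\mathcal C_F$ be the set of pairs $(h_0,K)$, a vector and a symmetric matrix indexed by $F$, such that
$$(h-h_0)(h-h_0)^\top\preceq K\quad\text{for all }h\in\mathcal H.$$
This set is closed and convex.

*One feature law.* Fix $\lambda$ with support $F$. For each $B$, Theorem 5.2 gives an envelope of cost at most $G/\sqrt B$. Its gap above $\tilde h$ is non-negative and has mean $a_h\le G/\sqrt B$. So both the gap and $a_h$ tend to zero as $B\to\infty$, uniformly over $h$ and $\operatorname{supp}\nu$. By the arithmetic–geometric mean inequality,
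$$\sup_h|w_h|\,(\nu|\phi|^2)^{1/2}\le G.$$

Take odd parts in $s$ and rescale. On $F$ this gives $h=h_0+\langle w_h,\phi\rangle+o(1)$, with $|w_h|\le1$ and $\lambda|\phi|^2\le G^2$. The Gram matrix of $\phi$ and the vector $h_0$ remain bounded. Any limit point lies in $\mathcal C_F$ and satisfies $\sum_x\lambda(x)K(x,x)\le G^2$.

*All feature laws.* Mixing a general $\lambda$ on $F$ with a small multiple of the uniform law shows that $\inf_{\mathcal C_F}\sum_x\lambda(x)K(x,x)\le G^2$ for it too. By (F1) and closedness, some pair in $\mathcal C_F$ has $\max_xK(x,x)\le G^2$. Its entries satisfy $|K|\le G^2$ and $|h_0|\le1+G$.

By Tychonoff's theorem, one pair $(h_0,K)$ on $\mathcal X$ has these properties on every finite $F$. Positive semidefiniteness of $K-(h-h_0)\otimes(h-h_0)$ says that $h-h_0$ lies in the unit ball of the reproducing kernel Hilbert space of $K$. Thus $\gamma(\mathcal H)\le G$.

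The supremum over $B$ is a limit by Lemma 3.4 (ii), which also gives $d\le\gamma(\mathcal H)^2$. The statement about $\mathcal R_n$ follows from Theorem 4.1. ∎

### Proof of Theorem 6.2

(i) Put $u_h(x,s)=-1$ if $\bar h(x)=-s$, and $u_h(x,s)=1$ otherwise. Write $\mathbb E'$ for expectation over the coarsening. Then $\tilde h\le\mathbb E'u_h+2\varepsilon$ pointwise, and $\nu u_h=\lambda(\bar h=0)$. Hence
$$\Phi(\Pi)\le3\varepsilon+\mathbb E'\sum_{\text{cells }D}\ \sum_s|(\Pi-\nu)(D\times\{s\})|.$$
Each summand has mean at most $\sqrt{\nu(D\times\{s\})/B}$ over $\Pi$. Cauchy–Schwarz bounds the sum of these by $\sqrt{2M/B}$.

(ii) We first build a weak coarsening for an arbitrary finitely supported $\lambda$, and then iterate.

*Step 1: a bounded envelope.* Take an envelope of cost at most $1-3\theta$ at level $B_0$, and put $g_h=a_h+b+\langle w_h,\phi\rangle$. Then
$$0\le a_h\le1-3\theta,\qquad|w_h|\le2,\qquad\nu|\phi|^2\le B_0.$$
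Since $g_h\ge-1$ and $\nu g_h=a_h$, we have $1-3\theta\ge1-\theta-2\nu(g_h\le1-\theta)$. So $\nu(g_h\le1-\theta)\ge\theta$.

Put $R=\sqrt{2B_0/\theta}$ and $W=\{|\phi|\le R\}$, so that $\nu(W^c)\le\theta/2$. The set $W_h=W\cap\{g_h\le1-\theta\}$ has $\nu$-mass at least $\theta/2$. Because $\tilde h\le g_h<1$ there, all its points have the form $(x,-h(x))$. Its projection on $\mathcal X$ therefore has $\lambda$-mass at least $\theta$.

On $W$ we have $b\ge-2-2R$. Replace $b$ by $b'=\min\{b,1+2R\}$, and call the resulting function $g_h'$. Then $\tilde h\le g_h'\le g_h$ on $W$.

Moreover, $g'_h$ is the inner product of $(a_h,1,w_h)$ and $(1,b',\phi)$. On $W$ these have norms at most $\sqrt6$ and $\sqrt{18}\,R$. After rescaling and padding with two extra coordinates,
$$g_h'(\omega)=11R\,\langle\sigma_h,\tau_\omega\rangle\qquad(\omega\in W)$$
for unit vectors $\sigma_h$ and $\tau_\omega$.

*Step 2: one round.* Draw independent standard Gaussian vectors $\zeta_1,\dots,\zeta_T$. By (F3), the probability that $\langle\zeta_i,\sigma_h\rangle$ and $\langle\zeta_i,\tau_\omega\rangle$ agree in sign is an increasing function of $g_h'(\omega)$. Its values at $1$ and at $1-\theta$ differ by at least $\theta/(11\pi R)$.

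Say that *$h$ votes $-s$ at $x$* if $(x,s)\in W$ and the observed frequency of agreement is below the midpoint of those two values. Take $T=\lceil CR^2\theta^{-2}\log(4/\theta)\rceil$. By Hoeffding's inequality, the vote is cast with probability at most $\theta/4$ when $g_h'(x,s)\ge1$, and at least $1-\theta/4$ when $g_h'(x,s)\le1-\theta$. Thus, for every $h$:

- **(A)** At each $x\in\operatorname{supp}\lambda$, a vote for $-h(x)$ has probability at most $\theta/4$.
- **(B)** At an independent point $x\sim\lambda$, a vote for $h(x)$ has probability at least $3\theta/4$.

Let the cell of $x$ record, for each $s$, whether $(x,s)\in W$ and, if so, the $T$ signs of $\langle\zeta_i,\tau_{(x,s)}\rangle$. There are at most $M_0=(2^T+1)^2$ cells, and every rule's votes are constant on cells.

*Step 3: iteration.* Run $k$ rounds. In each round, split every current cell $D$ by applying Steps 1 and 2 to $\lambda(\cdot\mid D)$, with fresh Gaussian vectors. This is permitted because the hypothesis holds for every feature law. At most $M_0^k$ cells result.

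Let $V_s(x)$ count the votes of $h$ for $s$ at $x$. Set $\bar h(x)=s$ if $V_s(x)\ge\theta k/2>V_{-s}(x)$, and $\bar h(x)=0$ if neither sign qualifies.

For fixed $x$, (A) holds in each round conditionally on the earlier rounds. The Azuma–Hoeffding inequality gives
$$\mathbb P\big(V_{-h(x)}(x)\ge\theta k/2\big)\le e^{-\theta^2k/8}.$$

Now let $x\sim\lambda$ independently. Condition on the earlier Gaussian vectors and on the current cell $D$ of $x$. These determine all earlier votes at $x$, and the conditional law of $x$ is $\lambda(\cdot\mid D)$. So (B) also holds conditionally, and
$$\mathbb P\big(V_{h(x)}(x)<\theta k/2\big)\le e^{-\theta^2k/8}.$$

A wrong value of $\bar h$ requires the first event, and an abstention requires one of the two. This gives the stated coarsenings. Part (i) with $k=\lfloor\log B/(2\log M_0)\rfloor$ yields
$$\Gamma_B\le6e^{\theta^2/8}B^{-\alpha}+\sqrt2\,B^{-1/4}\le8B^{-\alpha}.\qquad∎$$

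### Proof of Corollary 6.3

Assume (c). Lemma 3.4 (ii) gives $d<\infty$. Theorem 6.2 gives (e) with $M$ polynomial in $1/\varepsilon$, and together with Theorem 4.1 it gives (d). Statement (d) implies (a), and (a) implies (b) by Proposition 4.2. Statement (e) implies (c) by Theorem 6.2 (i).

Suppose finally that (c) fails. If $d=\infty$, then $\mathcal S_n\ge c\rho$. Otherwise take $J$ with $C\sqrt{d/2^J}\le1/2$ in Proposition 4.2, which gives $\mathcal S_n\ge\rho/(4eJ)$ for all $n$. In both cases (b) fails. ∎

### Proof of Theorem 7.1

(i) The map $\phi=(h_1,\dots,h_N)$ gives $\gamma(\mathcal H)\le\sqrt N$. For orthogonal long–short rules, take $I$ uniform on $\{1,\dots,N\}$ and $\eta=\min\{1,\sqrt{N/B}\}$. By Bessel's inequality, $\psi=\pm\eta h_I$ is a $B$-tilt. Its value is at least $\eta/2$.

(ii) *Upper bound.* Fix a finitely supported $\lambda$ and put $m=\lceil B\rceil$. In each coordinate, and for each $i=0,\dots,m$, keep the smallest and the largest lower set with mass in $[i/m,(i+1)/m)$, if there is one. This leaves a chain of at most $2m+2$ sets per coordinate.

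Every orthant then lies between two products $O^-\subset O^+$ of kept sets, with $\lambda(O^+\setminus O^-)\le p/m$. Its rule satisfies
$$\tilde h\le-s+2\cdot\mathbf 1_{O^+\times\{1\}}-2\cdot\mathbf 1_{O^-\times\{-1\}},$$
and the right side has $\nu$-mean at most $p/m$.

Decompose each chain dyadically, with $L\le C\log B$ levels. Each $O^\pm$ is a disjoint union of at most $L^p$ dyadic boxes $D$, and each point lies in at most $L^p$ such boxes. By Cauchy–Schwarz, for products $O$ of kept sets,
$$\mathbb E\sup_O|(\Pi-\nu)(O\times\{s\})|\le L^{p/2}\Big(\sum_D\frac{\lambda(D)}B\Big)^{1/2}\le\frac{L^p}{\sqrt B}.$$
Therefore $\Gamma_B\le p/m+4L^p/\sqrt B$.

*Lower bound.* Let $\lambda$ be uniform on $[0,1]^p$ and $y\sim\lambda$. With $J=\lfloor B^{1/(4p)}\rfloor$, put
$$\psi(x)=\pm B^{-1/2}\prod_{i\le p}\ \sum_{j\le J}\sin2\pi j(x_i-y_i).$$
Then $|\psi|\le B^{-1/4}$. As a function of $y$, $\langle\psi,f\rangle$ is a convolution whose Fourier multipliers have modulus at most $B^{-1/2}$. By Parseval's identity, $\psi$ is a $B$-tilt.

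Its integral over the periodic box $\prod_i[y_i,y_i+\frac12]$ has modulus
$$B^{-1/2}\Big(\sum_{j\le J,\ j\text{ odd}}\frac1{\pi j}\Big)^p\ge c_p(\log B)^pB^{-1/2}.$$
The indicator of that box is, almost everywhere, a signed sum of at most $3^p$ orthant indicators. So some orthant carries a $3^{-p}$ share of this amount. Comparing it with an orthant that misses the cube gives the required lower bound on $V(\psi)$.

(iii) In this part constants depend on $p$.

*Upper bound.* We use the cutting lemma [25, 26]. Given finitely many weighted hyperplanes in $\mathbb R^p$ of total weight one, and $0<\delta\le1$, the space is covered by at most $C\delta^{-p}$ simplices, possibly unbounded, the interior of each meeting hyperplanes of total weight at most $\delta$.

On the finite set $\operatorname{supp}\lambda$, each rule equals $\pm\operatorname{sign}(x_p-y_0-\sum_{i<p}y_ix_i)$ for an open set of parameters $y\in\mathbb R^p$. Each $x$ defines a hyperplane in parameter space, which we give weight $\lambda(x)$. The value of a rule at $x$ is constant on the interior of any simplex that this hyperplane misses.

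For each simplex and orientation, let $u(x,s)$ be $s$ times that constant value, or $1$ if the hyperplane of $x$ meets the interior. We obtain a family $U_\delta$ of at most $C\delta^{-p}$ sign-valued functions. Every $\tilde h$ is at most some $u\in U_\delta$ with $\nu(u\ne\tilde h)\le\delta$. Discard the members that serve no rule, and take $U_1=\{1\}$.

Put $\delta_j=2^{-j}$. Each member of $U_{\delta_j}$ has a parent in $U_{\delta_{j-1}}$ that differs from it on mass at most $3\delta_j$. The increment between them, integrated against $\Pi-\nu$, has second moment at most $12\delta_j/B$. Telescope along parents, and bound each maximum by the root of a sum of squares:
$$\mathbb E\Phi(\Pi)\le2\delta_J+\sum_{j\le J}\sqrt{C\delta_j^{1-p}/B}\le2\delta_J+C\delta_J^{-(p-1)/2}B^{-1/2}.$$
Take $\delta_J\asymp B^{-1/(p+1)}$.

*Lower bound.* On $[-1,1]$, subtract from $\operatorname{sign}(u)$ its $L^2$ projection on polynomials of degree below $p$. Normalise the remainder to have supremum norm one, extend it by zero, and call it $\chi$. Then $\int\chi(u)\operatorname{sign}(u)\,du>0$ and $|\hat\chi(u)|\le C\min\{1,|u|^p\}$.

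Let $\lambda$ be uniform on the unit ball. Take $v$ uniform on the sphere and $t$ uniform on $[-\frac12,\frac12]$, and put
$$\psi(x)=\pm\chi\big((\langle v,x\rangle-t)/\varepsilon\big).$$
Let $F$ be $f$ times the density of $\lambda$. The Fourier transform of $\langle\psi,f\rangle$ in $t$ has modulus $\varepsilon|\hat\chi(\varepsilon u)||\hat F(uv)|$. Plancherel's theorem and polar coordinates give
$$\mathbb E\langle\psi,f\rangle^2\le C\int_{\mathbb R^p}\varepsilon^2|\hat\chi(\varepsilon|\xi|)|^2\,|\xi|^{1-p}\,|\hat F(\xi)|^2\,d\xi\le C\varepsilon^{p+1}\langle f,f\rangle,$$
because $|\hat\chi(u)|^2|u|^{1-p}$ is bounded. So $\psi$ is a $B$-tilt for $\varepsilon=cB^{-1/(p+1)}$.

The density of $\langle v,X\rangle$ is Lipschitz and bounded below on $[-\frac34,\frac34]$. Hence one of the two rules with boundary $\langle v,x\rangle=t$ has $\langle\psi,h\rangle\ge c'\varepsilon-C\varepsilon^2$. For small $c$ this is at least $c'\varepsilon/2$. We note for later that $\mathbb E\psi(x)^2\le2\varepsilon$.

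(iv) Two points lie on at most one line, which gives $d=2$. Let $\lambda$ be uniform on $\mathbb F_q^2$, and let $\lambda_L$ be uniform on a uniformly random line $L$. Two independent points of $L$ coincide with probability $1/q$, and otherwise form a uniform distinct pair. Therefore $\operatorname{Var}(\lambda_Lf)=\operatorname{Var}_\lambda(f)/(q+1)$.

It follows that $\Pi=\frac12\lambda_L\otimes\delta_1+\frac12\lambda\otimes\delta_{-1}$ is $q$-coherent with mean $\nu$. The rule of $L$ has $\Pi\tilde h=1-1/q$. Let $q\to\infty$. ∎

### Proof of Theorem 8.1

The upper bounds follow from Theorems 4.1 and 5.3. The noise lower bound used one-state markets, which lie in $\mathcal M_2$. It remains to recover the regime term.

Put $k=\lceil2B\rceil$, and let $\psi$ be a $k$-tilt. For independent $x_1,\dots,x_k\sim\lambda$, let $G_{ij}=\mathbb E_\psi[\psi(x_i)\psi(x_j)]$, the expectation being over $\psi$ alone. We claim that
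$$\mathbb P(\|G\|\le A)\ge\tfrac12\quad\Longrightarrow\quad\mathcal R_n^{(2)}\ge\frac{\rho\,V(\psi)}{8(1+A)}.\tag{A.1}$$

*A pairwise independent block.* Given $x_1,\dots,x_k$, we draw signs $s_1,\dots,s_k$. If $\|G\|>A$, take independent fair signs.

Otherwise, let $G^\circ$ be $G$ with its diagonal set to zero, and put $W=-G^\circ/(2A)$. Since $G\succeq0$, we have $\|G^\circ\|\le\|G\|$ and so $\|W\|\le1/2$. The operator norm is submultiplicative for entrywise products. The entrywise sine therefore satisfies
$$\|\sin(\pi W/2)\|\le\sinh(\pi/4)<1,$$
and $I+\sin(\pi W/2)$ is a correlation matrix. With $\beta=1/(1+2A)$, choose between two branches.

- With probability $\beta$, draw $\psi$, and then independent signs with means $\psi(x_i)$.
- With probability $1-\beta$, take the signs of a centred Gaussian vector with that correlation matrix.

Given the features, every sign has mean zero. By (F3), for $i\ne j$,
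$$\mathbb E[s_is_j\mid x]=\beta G_{ij}+(1-\beta)W_{ij}=0.$$
Two uncorrelated fair signs are independent. So the points $(x_i,s_i)$ are pairwise independent, each with law $\nu$.

*The markets.* Concatenate independent blocks, with a uniformly random phase. This gives a stationary pairwise independent sequence. Let $Z_t$ advance one step along it with probability $1/\ell$ in each period, and let $Y_t=\pm1$ have mean $\rho S_t$. This null market lies in $\mathcal M_2$, and every rule has edge zero in it.

For fixed $\psi$, use the same features, phase and clock, but draw all signs independently with means $\psi(x_i)$. This is the redraw chain with law $\Pi_\psi$, which also lies in $\mathcal M_2$. Write $\mathbb E^\psi$ for expectation under it.

Let $E$ be the event that the history stays within one block and that this block has $\|G\|\le A$. The clock takes fewer than $B$ steps on average, so it crosses a block boundary with probability at most $B/k\le1/2$. Hence $\mathbb P(E)\ge1/4$, and this probability does not depend on $\psi$.

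Let a procedure have worst-case loss $r$. The first branch of the null market gives $\beta\,\mathbb E\,\mathbb E^\psi[\hat c^+\mathbf 1_E]\le r$. Each alternative gives
$$\rho\,\Phi(\Pi_\psi)\,\mathbb P(E)\le r+\mathbb E^\psi[\hat c^+\mathbf 1_E].$$
Averaging over $\psi$ yields $\rho V(\psi)/4\le r(1+1/\beta)$, which is (A.1).

*Bounding $G$.* We use [27, Lemma 1], which holds in separable Hilbert spaces. If $y_1,\dots,y_k$ are independent and identically distributed, with $|y_1|\le M$ and $\|\mathbb E\,y_1\otimes y_1\|\le1$, then
$$\mathbb P\Big(\Big\|\frac1k\sum_iy_i\otimes y_i-\mathbb E\,y_1\otimes y_1\Big\|\ge u\Big)\le4k^2\exp\Big(-\frac{ku^2}{M^2(16+8u)}\Big).$$
Take $y_i=\sqrt k\,\psi(x_i)$, viewed as a square-integrable function of the randomness in $\psi$. The tilt condition gives $\|\mathbb E\,y_1\otimes y_1\|\le1$, and $k^{-1}\sum_iy_i\otimes y_i$ has norm $\|G\|$. So the hypothesis of (A.1) holds, with $A$ depending only on $C_0$, whenever
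$$\sup_x\mathbb E\psi(x)^2\le C_0/\log k.\tag{A.2}$$

*Part (i).* Fix a level $B'$ and a $B'$-coherent $\Pi$ with finitely supported mean $\nu$. On $\operatorname{supp}\lambda$ put
$$\psi(x)=\sqrt{B'/k}\ \frac{\Pi(x,1)-\Pi(x,-1)}{\lambda(x)}.$$
For large $k$ this is a $k$-tilt satisfying (A.2) with $C_0=1$. Its value is $\sqrt{B'/k}\ \mathbb E\Phi(\Pi)$. Apply (A.1) and let $n\to\infty$. Then take suprema over $\Pi$, $\lambda$ and $B'$, and use Theorem 5.3.

*Part (ii).* Take the tilts from the proof of Theorem 7.1 (ii) and (iii), at level $k$. They have $\mathbb E\psi(x)^2\le k^{-1/2}$ and $\mathbb E\psi(x)^2\le Ck^{-1/(p+1)}$ respectively, so (A.2) holds.

For the coordinate rules, use $N'=\min\{N,k\}$ of them and the tilt of Theorem 7.1 (i) at level $k$. Then $G=\mathbf X\mathbf X^\top/k$, where $\mathbf X$ is a $k\times N'$ matrix of independent fair signs. With probability at least $1/2$, $\|\mathbf X\|\le C(\sqrt k+\sqrt{N'})$ [24, Thm. 4.4.5]. Hence (A.1) applies with an absolute constant $A$. ∎
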